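\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Nash equilibria and price wars in spatial pricing]{Nash equilibria and price wars in spatial pricing with transportation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a game proposed by Buttazzo and Carlier. A region is covered by the compact territories of several agents, each agent sets a price at every point of its territory, and customers buy where price plus transportation cost is lowest. If the cost is continuous and has connected sublevel sets, we show that a pure Nash equilibrium exists for all territories and all populations: it is the optimal price of a monopolist who must charge zero on the borders. On a convex body of any dimension, the equilibrium outcome is unique for the Euclidean distance with a population of full support, and for the quadratic cost with a density between two positive constants. The latter result extends to an oligopoly version of the Rochet--Chon\'e model of multidimensional screening. For the quadratic cost on a convex body, a continuous positive density, and territories which are the closures of their unshared parts, we prove that cyclic best replies converge uniformly to the equilibrium from any initial prices. Examples show that the convergence can be as slow as $1/n$ and that an uninhabited border strip can destroy uniqueness.
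\end{abstract}

\maketitle

\section{Introduction}

A product is on sale at every point of a region $Q$. Each customer buys one unit, and the customers are distributed according to a known measure $f$. A customer who lives at $x$ and buys at $y$ pays the price at $y$ and a transportation cost $c(x,y)$, and chooses $y$ so as to minimize the sum.

Buttazzo and Carlier \cite{BC} proved that a single agent has an optimal pricing strategy, both when it controls all of $Q$ under a price cap and when it controls a subregion and the other prices are given. In their last section they asked what happens when the other prices are set by a competitor. Is there a Nash equilibrium? If the agents optimize in turn, do the prices converge? They observed that Kakutani's theorem does not apply because the payoffs are discontinuous, and they left both questions open, apart from one equilibrium computed on a segment.

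We study these questions for $N\ge2$ agents whose territories are compact sets $A_1,\dots,A_N$ covering $Q$. The answers are governed by the \emph{border}
$$\Gamma:=\bigcup_{i\ne j}(A_i\cap A_j).$$

\subsection{The agents move together}

We show that competition has the same effect as one regulation imposed on a monopolist: the price must be zero on $\Gamma$. If the sublevel sets of $c(x,\cdot)$ are connected, every optimal strategy of this monopolist is a pure Nash equilibrium (Theorem \ref{exist}). No assumption is needed on $f$ or on the shape of the territories.

The converse is the harder part. Bertrand's undercutting argument does not apply directly, since a shop on the border may have no clients at all, and a discount there also draws the agent's own clients away from its more expensive shops. This effect can sustain a continuum of equilibria (Section \ref{desert}). We prove that, on a convex body, every equilibrium produces an optimal outcome of the monopolist in the following cases:
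\begin{itemize}
\item $c=|x-y|^2/2$, and $f$ has a density between two positive constants (Theorem \ref{bilinear});
\item $c=|x-y|$, and $f$ has full support (Theorem \ref{distance});
\item $c=|x-y|^r/r$ with $r>1$, and $f$ has a continuous positive density (Theorem \ref{power}).
\end{itemize}
In the first two cases the outcome is unique. The first case is proved for the bilinear screening model of Rochet and Chon\'e \cite{RC}, with any continuous strictly convex production cost and with every customer buying. It thus determines the outcome of price competition between multiproduct firms whose lines cover a convex set of multidimensional products. In that case the same outcome is also the limit of all approximate equilibria, with vanishing error, between finite networks of shops which become dense (Theorem \ref{shops}). So it does not depend on a tie-breaking rule or on two agents selling at the same point.

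\subsection{The agents move in turn}

Let the agents revise their prices in cyclic order, each solving the second optimization problem of \cite{BC} against the current prices of the others. We call this process a \emph{price war}. Take the quadratic cost on a convex body and a continuous positive density, and suppose that each $A_i$ is the closure of $A_i\setminus\Gamma$. Then every price war converges uniformly to the unique equilibrium, whatever the initial prices and whichever best replies are selected (Theorem \ref{war}). The proof has three ingredients: border prices decrease, the monopolist's profit becomes a Lyapunov function once they have settled, and they cannot settle at a positive level.

\bigskip

The closest earlier result is that of Champsaur and Rochet \cite{CR}. They solved price competition between two firms offering intervals of a scalar quality to customers with a scalar type, and split the profit into a differentiation term and a segmentation term. Their case of touching intervals is the one-dimensional prototype of our reduction to a monopoly; see also \cite{CS} for one-dimensional oligopolies with different technologies. With one shop per firm, as in Hotelling's model \cite{Hot}, pure price equilibria may fail to exist \cite{AGT}, and the multidimensional existence theorem of Caplin and Nalebuff \cite{CN} needs a concavity property of the density. For competition in general catalogs, Monteiro and Page \cite{MP} obtain equilibria in mixed strategies. Pure equilibria with multidimensional types are known in models with additive brand preferences \cite{AV,RS}, and when each firm sells lotteries over a single good, under a regularity condition on the densities \cite{Ho}. If firms observe the customer's address there is no screening, and Bertrand's argument applies to each customer separately \cite{LH}.

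We use the $c$-transforms of \cite{BC} throughout. Our basic deviation is a discount at a single point. In the bilinear case it cuts a convex function with an affine one, a perturbation which comes from the regularity theory of Carlier and Lachand-Robert \cite{CLR} and of Caffarelli and Lions (see \cite[Lemma 2.1]{CFZ}). The integration by parts in Lemma \ref{average} and the slab estimate in Proposition \ref{stalemate} are adapted from that theory.

\section{Problem formulation}

We allow the set $X$ of customers to differ from the set $Q$ of locations. Both are compact metric spaces, $c:X\times Q\to\R$ is continuous, and $f$ is a Borel probability on $X$. The territories $A_i$ are nonempty and compact, and they cover $Q$. The sets $O_i:=A_i\setminus\Gamma$ are open in $Q$, and we call the territories \emph{regular} if $A_i=\overline{O_i}$ for every $i$. We shall often use the fact that a connected set which meets two territories meets $\Gamma$.

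A strategy of agent $i$ is a l.s.c. function $p_i:A_i\to[0,+\infty)$. A nonnegative l.s.c. function on $Q$ is identified with the profile of its restrictions. Given a profile $p=(p_1,\dots,p_N)$, we set
$$v_i(x):=\min_{y\in A_i}\{c(x,y)+p_i(y)\},\qquad T_i(x):=\argmin_{y\in A_i}\{c(x,y)+p_i(y)\},$$
$$H_i(x):=\max_{T_i(x)}p_i=v_i(x)-\min_{T_i(x)}c(x,\cdot),\qquad u:=\min_j v_j,\qquad w_i:=\min_{j\ne i}v_j.$$
Thus $u$ is the customers' \emph{expenditure}, and $H_i(x)$ is what $x$ pays when buying from agent $i$. The functions $v_i$ are continuous, and the $H_i$ are bounded and u.s.c. The payoffs are
$$\Pi_i(p):=\int_X\theta_iH_i\,df,$$
where the Borel weights $\theta_i\ge0$ may depend on $p$, have sum $1$, and satisfy $\theta_i=0$ on $\{v_i>u\}$. Our only tie-breaking requirement is that $\theta_i=1$ on $X_i\cap\{v_i=u\}$, where
$$X_i:=\Big\{x\in X:\ \min_{A_i}c(x,\cdot)<\min_{A_j}c(x,\cdot)\text{ for all }j\ne i\Big\}.$$
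In \cite[Section 7]{BC} one has $X=Q$, $c\ge0$ and $c(x,x)=0$, so that $X_i\subset O_i$. Indifferent customers there buy from the agent of their own region, so that game is a particular case of ours. \emph{Equilibrium} always means Nash equilibrium in pure strategies. Adding a function of $x$ to $c$ does not change the game.

In the second model of \cite{BC} the optimizing agent keeps the indifferent customers, and so it maximizes
$$J_i(p):=\int_{\{v_i\le w_i\}}H_i\,df\ \ge\ \Pi_i(p).$$
We denote by $V_i(w_i)$ the supremum of $J_i$ over $p_i$, and call a maximizer a \emph{best reply}. Part (b) of the next lemma is essentially \cite[Theorem 5.3]{BC}.

\begin{lemma}\label{ties}
{\rm(a)} The supremum of $\Pi_i$ over $p_i$ is also $V_i(w_i)$, and $V_i$ is $1$-Lipschitz for the uniform norm.

{\rm(b)} $J_i$ is u.s.c. for the uniform convergence of profiles, and a continuous best reply always exists.
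\end{lemma}

\begin{proof}
Let $p_i'=(p_i-\eps)_+$. Wherever $H_i\ge\eps$ we have $v_i'=v_i-\eps$ and $H_i'\ge H_i-\eps$. Hence, for every continuous $w$,
\begin{equation}\label{cut}
\int_{\{v_i'<w\}}H_i'\,df\ \ge\ \int_{\{v_i<w+\eps\}}H_i\,df-\eps.
\end{equation}
Both assertions of (a) follow.

If $p^n\to p$ uniformly, then $v_j^n\to v_j$ uniformly and cluster points of elements of $T_i^n(x)$ belong to $T_i(x)$. Thus $\limsup H_i^n\le H_i$, and Fatou's lemma gives the semicontinuity. Next, replace $p_i$ by
\begin{equation}\label{regularize}
y\mapsto\Big(\max_{x\in X}\{v_i(x)-c(x,y)\}\Big)_+ .
\end{equation}
This function does not exceed $p_i$, gives the same $v_i$, and can only enlarge $T_i(x)$ and $H_i(x)$. The functions \eqref{regularize} are equicontinuous, and those for which $v_i\le w_i$ somewhere are uniformly bounded. Ascoli's theorem gives a maximizer.
\end{proof}

At an equilibrium we therefore have $\Pi_i=J_i=V_i(w_i)$. So each $p_i$ is a best reply, and
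\begin{equation}\label{noties}
\theta_iH_i=\mathbf 1_{\{v_i=u\}}H_i\qquad f\text{-a.e.}
\end{equation}

The \emph{effective price} of a profile is
$$\pi(y):=\max_{x\in X}\{u(x)-c(x,y)\},\qquad y\in Q,$$
that is, $-u^c$ in the notation of \cite{BC}. Effective prices form an equicontinuous family with uniformly bounded oscillation. We put
$$g_y(x):=c(x,y)+\pi(y)-u(x)\ge0,$$
$$K(x):=\{y\in Q: g_y(x)=0\},\qquad Z(y):=\{x\in X:g_y(x)=0\}.$$
Clearly $\pi\le p_i$ on $A_i$, and therefore
\begin{equation}\label{sold}
v_i(x)=u(x),\ z\in T_i(x)\quad\Longrightarrow\quad z\in K(x),\ p_i(z)=\pi(z).
\end{equation}
The sets $K(x)$ and $Z(y)$ are nonempty, and $K$ has compact graph. When $y$ is fixed we write
$$S_\eps:=\{x\in X:g_y(x)<\eps\},\qquad \langle h\rangle_\eps:=\frac1{f(S_\eps)}\int_{S_\eps}h\,df.$$
The sets $S_\eps$ are open in $X$ and shrink to $Z(y)$ as $\eps\to0$. The averages will be used only when $f$ has full support.

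\begin{lemma}\label{discount}
If $p_i$ is a best reply, then for all $y\in A_i$ and $\eps>0$
$$(\pi(y)-\eps)f(S_\eps)\le\int_{S_\eps\cap\{v_i=u\}}H_i\,df.$$
\end{lemma}

\begin{proof}
We may assume that $\eps<\pi(y)$. Approximating $\eps$ from below, we may also assume that $f(\{g_y=\eps\})=0$. Lower $p_i$ to the value $\pi(y)-\eps$ at the single point $y$; the new function is an admissible strategy. Buying there now costs $u(x)+g_y(x)-\eps$ to customer $x$. So all customers in $S_\eps$ strictly prefer this offer, while the contribution of $\{g_y>\eps\}$ to $J_i$ is unchanged. The inequality says that $J_i$ has not increased.
\end{proof}

\section{The existence result}

In this section we assume:
\begin{itemize}
\item[(C)] for all $x\in X$ and $t\in\R$, the set $\{y\in Q:c(x,y)\le t\}$ is connected or empty.
\end{itemize}
This holds if $Q$ is convex and $c(x,\cdot)$ is quasiconvex. It also holds if $X=Q$ is a geodesic space, such as a road network, and $c$ is a nondecreasing function of the distance. Under (C) the space $Q$ is connected, so every territory meets $\Gamma$.

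For a nonnegative l.s.c. function $p$ on $Q$, the monopolist's profit is
$$F(p):=\int_X\max\{p(y):\ c(x,y)+p(y)=u(x)\}\,df(x).$$
Like $J_i$, it is u.s.c. for the uniform convergence. We consider the problem
\begin{equation}\label{mono}
\max\{F(p):\ p\ge0\text{ l.s.c. on }Q,\ p=0\text{ on }\Gamma\}.
\end{equation}
This is the first model of \cite{BC}, with the price cap equal to $0$ on $\Gamma$ and to $+\infty$ elsewhere. Define
$$\gamma(x):=\min_\Gamma c(x,\cdot),\qquad G_i(p_i):=\int_{X_i\cap\{v_i\le\gamma\}}H_i\,df.$$
For a profile $p$, let $\hat p$ be the l.s.c. function equal to $p_i$ on each $O_i$ and to $0$ on $\Gamma$. Its expenditure is $\min(u,\gamma)$.

\begin{lemma}\label{split}
For every profile $p$:
\begin{itemize}
\item[(a)] $\Pi_i(p)\ge G_i(p_i)$;
\item[(b)] if $u\le\gamma$, then $\Pi_i(p)=J_i(p)=G_i(p_i)$;
\item[(c)] $F(\hat p)=\sum_iG_i(p_i)$.
\end{itemize}
\end{lemma}

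\begin{proof}
If $x\notin X_i$ and $y\in A_i$, the connected set $\{c(x,\cdot)\le c(x,y)\}$ meets $A_i$ and another territory, so it meets $\Gamma$. Thus
\begin{equation}\label{cross}
c(x,y)\ge\gamma(x)\qquad\text{for } x\notin X_i,\ y\in A_i.
\end{equation}
Since the sets $X_j$ are disjoint, this gives $w_i\ge\gamma$ on $X_i$, and (a) follows from the tie-breaking rule. By \eqref{cross} we also have $H_i=0$ on $\{v_i\le\gamma\}\setminus X_i$. Hence $J_i\le G_i$ when $u\le\gamma$, which proves (b).

For (c), note that by \eqref{cross} a customer who pays a positive price in $A_i$ under $\hat p$ belongs to $X_i$. For $x\in X_i$ the expenditure under $\hat p$ is $\min(v_i(x),\gamma(x))$. If $v_i(x)>\gamma(x)$, no optimal location has a positive price. If $v_i(x)\le\gamma(x)$, the optimal locations with a positive price are exactly the $y\in T_i(x)$ with $p_i(y)>0$, because such points satisfy $c(x,y)<\gamma(x)$ and so lie outside $\Gamma$. In that case $x$ pays $H_i(x)$.
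\end{proof}

\begin{theorem}\label{exist}
Assume {\rm(C)}. Problem \eqref{mono} has a solution, and a profile vanishing on $\Gamma$ is an equilibrium if and only if it solves \eqref{mono}. In particular an equilibrium exists.

Moreover, if $p$ is any equilibrium with $\pi\le0$ on $\Gamma$, then $\hat p$ solves \eqref{mono}, $\hat p$ and $p$ have the same expenditure, and $\Pi_i(p)=\max G_i$ for all $i$.
\end{theorem}

\begin{proof}
Every point of $\Gamma$ belongs to a rival of agent $i$. So if the rivals' prices vanish on $\Gamma$, then $w_i\le\gamma$, and Lemma \ref{split}(b) gives
\begin{equation}\label{decouple}
\Pi_i=J_i=G_i\qquad\text{for every strategy of agent }i.
\end{equation}
In particular $G_i$ has a maximizer, by Lemma \ref{ties}. By Lemma \ref{split}(c), the solutions of \eqref{mono} exist and are exactly the profiles vanishing on $\Gamma$ in which each $p_i$ maximizes $G_i$. By \eqref{decouple}, this is also the equilibrium condition for such profiles.

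Finally, $\pi\le0$ on $\Gamma$ means that $u\le\gamma$. For an equilibrium with this property, parts (a) and (b) of Lemma \ref{split} give $G_i(p_i)=\Pi_i(p)\ge\max G_i$, and part (c) concludes the proof.
\end{proof}

\begin{remark}
Assumption (C) cannot simply be dropped. Take $X=Q=\{0,1\}$, $c=|x-y|$, equal masses, and one point for each agent. An agent can always sell at home at its rival's price plus $1$, so at an equilibrium each agent serves its own customer. Then $p_1=p_2+1$ and $p_2=p_1+1$, which is impossible. This phenomenon goes back to \cite{Sh}.
\end{remark}

\section{The uniqueness results}

In view of Theorem \ref{exist}, we have to show that $\pi\le0$ on $\Gamma$ at every equilibrium.

\subsection{A maximum principle on the border}

We look at the most expensive border point. A discount there hurts an agent when it diverts clients from still more expensive shops. If all the shops concerned belong to one agent, then another owner of the point is free to undercut.

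\begin{lemma}\label{maxp}
Let $f$ have full support, let $p$ be an equilibrium, and let $y\in\Gamma$ satisfy $\pi(y)=M:=\max_\Gamma\pi$. Suppose that there is a set $K_0\subset Q$ such that
\begin{itemize}
\item[(i)] $K_0\cap\{\pi>M\}$ is connected or empty;
\item[(ii)] for every open $W\supset K_0$, $f(\{x\in S_\eps:K(x)\not\subset W\})=o(f(S_\eps))$ as $\eps\to0$.
\end{itemize}
Then $M\le0$.
\end{lemma}

\begin{proof}
Suppose that $M>0$. The set in (i) misses $\Gamma$, so it meets at most one territory. We can therefore choose $i\ne j$ such that $y\in A_i\cap A_j$ and $\pi\le M$ on $K_0\cap A_i$.

Given $\delta>0$, apply (ii) to $W=Q\setminus(A_i\cap\{\pi\ge M+\delta\})$. By \eqref{sold}, we have $H_i(x)\le M+\delta$ whenever $K(x)\subset W$ and $\theta_i(x)>0$. We also have $\theta_kH_k\le\theta_k\max_Q\pi$ everywhere, for all $k$. Lemma \ref{discount} and \eqref{noties} give
$$M-\eps\le\langle\theta_iH_i\rangle_\eps\le(M+\delta)\langle\theta_i\rangle_\eps+o(1).$$
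Since $\delta$ is arbitrary, $\langle\theta_i\rangle_\eps\to1$, and so $\langle\theta_j\rangle_\eps\to0$. The same lemma for agent $j$ now gives $M-\eps\le\langle\theta_j\rangle_\eps\max_Q\pi\to0$, a contradiction.
\end{proof}

\subsection{The bilinear case}

A convex body is a compact convex set with nonempty interior, and $|S|$ is the Lebesgue measure of a set $S$. We assume here:
\begin{itemize}
\item[(B)] $X\subset\R^d$ is a convex body, $f$ has a density on $X$ lying between two positive constants, $Q\subset\R^d$ is compact and convex, and $c(x,y)=C(y)-x\cdot y$ with $C$ continuous and strictly convex.
\end{itemize}
The quadratic cost corresponds to $C(y)=|y|^2/2$. In the language of \cite{RC}, $y$ is a product, $x\cdot y$ is its value to a customer of type $x$, $C$ is the production cost, $A_i$ is the product line of firm $i$, and $p_i$ is its markup.

Assumption (B) implies (C). The function $u$ is concave and $\pi+C$ is convex, so $g_y(x)$ is convex in each variable. Moreover $K(x)=\{-\nabla u(x)\}$ for a.e. $x$. The following lemma is a form of the usual strict concavity of the monopolist's problem \cite{RC,BC}.

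\begin{lemma}\label{mid}
Assume {\rm(B)}. Let $p,p'$ be nonnegative l.s.c. functions on $Q$ with expenditures $u,u'$. Put
$$\bar u:=\frac{u+u'}2,\qquad\bar p(y):=\Big(\max_{x\in X}\{\bar u(x)-c(x,y)\}\Big)_+.$$
Then $\bar p\le(p+p')/2$, the expenditure of $\bar p$ is $\bar u$, and $2F(\bar p)>F(p)+F(p')$ unless $u-u'$ is constant.
\end{lemma}

\begin{proof}
It is clear that $\bar p\le(p+p')/2$ and that the expenditure of $\bar p$ is at least $\bar u$. Let $y,y'$ be the locations chosen by $x$ under $p,p'$, and let $\bar y$ be their midpoint. The functions $u-c(\cdot,y)$ and $u'-c(\cdot,y')$ are maximal at $x$. So is $\bar u-c(\cdot,\bar y)$, which differs from their average by a constant. By the convexity of $C$,
$$\bar u(x)-c(x,\bar y)\ge\tfrac12\big(p(y)+p'(y')\big)\ge0.$$
Hence the left-hand side equals $\bar p(\bar y)$, and $x$ can achieve the expenditure $\bar u(x)$ at $\bar y$. The first inequality is strict when $y\ne y'$, and this happens on a set of positive measure unless $\nabla u=\nabla u'$ a.e.
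\end{proof}

\begin{theorem}\label{bilinear}
Assume {\rm(B)}. All equilibria and all solutions of \eqref{mono} have the same expenditure $u^*$. At every equilibrium, almost every customer $x$ buys at $-\nabla u^*(x)$, and agent $i$ earns $\max G_i$.
\end{theorem}

\begin{proof}
If $p,p'$ solve \eqref{mono}, then $\bar p$ is admissible, so $u-u'$ is constant by Lemma \ref{mid}. Almost all customers then choose the same location under $p$ and $p'$, and the constant is $F(p)-F(p')=0$.

Now let $p$ be an equilibrium and let $y$ maximize $\pi$ on $\Gamma$. By Theorem \ref{exist} it is enough to check the hypotheses of Lemma \ref{maxp}. Pick $x_0$ in the relative interior of the compact convex set $Z=Z(y)$, and take $K_0=K(x_0)$. This set is convex, and on it $\pi=u(x_0)-c(x_0,\cdot)$ is concave. So (i) holds.

For each $z\in Q$ the function $g_z-g_y$ is affine, and on $Z$ it equals $g_z\ge0$. If it vanishes at one relative interior point of $Z$, it vanishes on all of $Z$. Therefore $K(x)=K_0$ throughout the relative interior of $Z$.

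Let $W\supset K_0$ be open and let $0<t<1$. The set $U=\{x:K(x)\subset W\}$ is open in $X$ and contains the compact set $x_0+t(Z-x_0)$. For small $\eps$ it thus contains $x_0+t(S_\eps-x_0)$, which is a subset of the convex set $S_\eps$. Consequently
$$|S_\eps\setminus U|\le(1-t^d)|S_\eps|.$$
Letting $t\to1$ and using the bounds on the density, we obtain (ii).
\end{proof}

\begin{remark}
By \eqref{cross}, on $X_i$ the function $\gamma$ is the cost of reaching $\bigcup_{j\ne i}A_j$. So $G_i$ does not depend on how this union is divided. Under (B), a merger between rivals of an agent leaves its equilibrium profit unchanged.
\end{remark}

\subsection{The case of the Euclidean distance}

The next result extends \cite[Example 7.1]{BC} to all dimensions and all territories.

\begin{theorem}\label{distance}
Let $X=Q\subset\R^d$ be a convex body, let $c(x,y)=|x-y|$, and let $f$ have full support. Then every equilibrium satisfies $u=\dist(\cdot,\Gamma)$, and $p_i=\dist(\cdot,\Gamma)$ on $\overline{O_i}$.
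\end{theorem}

\begin{proof}
The functions $u$ and $w_i$ are $1$-Lipschitz, so $\pi=u$. By posting the price $w_i$, agent $i$ makes it optimal for every inhabitant of $A_i$ to buy on the spot. Hence
$$\int_Qu\,df\ge\sum_i\Pi_i=\sum_iV_i(w_i)\ge\sum_i\int_{A_i}w_i\,df\ge\sum_i\int_{A_i}u\,df\ge\int_Qu\,df,$$
and equality holds throughout. Thus $V_i(w_i)=\int_{A_i}u\,df$. Moreover, up to $f$-null sets, $w_i=u$ on $A_i$, $u=0$ on $\Gamma$, and all customers buy on the spot.

If agent $j$ posts the price $u$, the inhabitants of $A_j$ alone contribute $V_j(w_j)$ to $J_j$. So for $f$-a.e. $x\notin A_j$ we have $u=0$ on $K(x)\cap A_j$. For $f$-a.e. $x\in O_i$ the set $K(x)$ does meet a rival territory, since $w_i(x)=u(x)$. Hence $K(x)$ contains a zero of $u$ for $f$-a.e. $x\in Q$. This gives $u=\dist(\cdot,\{u=0\})$ almost everywhere, and by continuity everywhere.

Suppose that $M=\max_\Gamma u=u(y)>0$ with $y\in\Gamma$, and let $z$ be a zero of $u$ nearest to $y$. Every $x\in Z(y)$ satisfies $|x-y|+|y-z|=u(x)\le|x-z|$. So $Z(y)$ lies on the half-line which starts at $y$ and points away from $z$. Let $x_1$ be its farthest point from $y$, and put $K_0=K(x_1)$. For $x\in Z(y)$ we have $u(x_1)=|x_1-x|+u(x)$, and the triangle inequality gives $K(x)\subset K_0$. The set in condition (ii) of Lemma \ref{maxp} is therefore empty for small $\eps$. The set $K_0\cap\{u>M\}$ is empty or star-shaped about $x_1$, so (i) also holds. This contradicts $M>0$.

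Thus $u\le\gamma=\dist(\cdot,\Gamma)$. Since $u=w_i\ge\gamma$ almost everywhere on $O_i=X_i$, we get $u=\gamma$. Finally $p_i=u$ on a dense subset of $O_i$, because customers buy on the spot. As $p_i\ge u$ is l.s.c., the equality extends to $\overline{O_i}$.
\end{proof}

\subsection{The case of a strictly convex cost}

For other costs the sets $K(x)$ need not be connected, and we replace the maximum principle by an averaging argument. It will also be used for the price war. We assume:
\begin{itemize}
\item[(R)] $X\subset\R^d$ is a convex body, $f$ has a continuous positive density on $X$, $Q\subset\R^d$, and $\nabla_xc$ is continuous on $X\times Q$. For each $y\in Q$ there are $\xi\in X$ and $\kappa\ge0$ such that
$$R(x,z):=c(x,z)-c(x,y)-\kappa(x-\xi)\cdot\big(\nabla_xc(x,z)-\nabla_xc(x,y)\big)$$
is positive for all $x\in X$ and all $z\in Q\setminus\{y\}$.
\end{itemize}
If $X=Q$ and $c=|x-y|^r/r$ with $r>1$, the condition on $R$ holds with $\xi=y$ and $\kappa=1/(r-1)$. Indeed $c=\Phi(\nabla_xc)$ for the strictly convex function $\Phi(\eta)=|\eta|^{r/(r-1)}/r$, and $\nabla\Phi(\nabla_xc(x,y))=\kappa(x-y)$.

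Taking $x=\xi$ in (R) shows that $y$ minimizes $c(\xi,\cdot)$. Hence $\pi(y)\ge u(\xi)-c(\xi,y)\ge0$ for every profile. Exchanging $y$ and $z$ in (R) shows that $\nabla_xc(x,\cdot)$ is injective. Since $u$ is Lipschitz, it follows that for a.e. $x$ the set $K(x)$ is a single point $Tx$, characterized by $\nabla u(x)=\nabla_xc(x,Tx)$.

\begin{lemma}\label{average}
Assume {\rm(R)}. For every profile and every $y\in Q$,
\begin{equation}\label{avg}
\limsup_{\eps\to0}\big\langle\pi(Tx)+R(x,Tx)\big\rangle_\eps\le\pi(y).
\end{equation}
If $p_i$ is a best reply, then $\langle|Tx-y|\rangle_\eps\to0$ for every $y\in A_i$, and $p_i=\pi$ on $\overline{O_i}$.
\end{lemma}

\begin{proof}
Write $g=g_y$. Since $\pi(Tx)=u(x)-c(x,Tx)$, we have a.e.
$$\pi(Tx)+R(x,Tx)=\pi(y)-g(x)+\kappa(x-\xi)\cdot\nabla g(x).$$
Let $\rho$ be a smooth positive function which differs from the density of $f$ by at most $\delta$. The outer normal $\nu$ of the convex body $X$ satisfies $(x-\xi)\cdot\nu\ge0$. So the divergence theorem gives
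\begin{align*}
\int_{S_\eps}(x-\xi)\cdot\nabla g\,\rho\,dx&=-\int_X\rho\,(x-\xi)\cdot\nabla(\eps-g)_+\,dx\\
&\le\int_X(\eps-g)_+\operatorname{div}\big(\rho\,(x-\xi)\big)\,dx=O(\eps)|S_\eps|.
\end{align*}
Since $\nabla g$ is bounded, replacing $\rho\,dx$ by $df$ changes the left-hand side by at most a fixed multiple of $\delta|S_\eps|$. Letting $\eps\to0$ and then $\delta\to0$ proves \eqref{avg}.

Let $p_i$ be a best reply and $y\in A_i$. Lemma \ref{discount}, \eqref{sold} and $\pi\ge0$ give $\langle\pi(Tx)\rangle_\eps\ge\pi(y)-\eps$. Hence $\langle R(x,Tx)\rangle_\eps\to0$. By compactness $R(x,z)$ has a positive lower bound when $z$ stays away from $y$, so $\langle|Tx-y|\rangle_\eps\to0$.

In particular the points $Tx$ which lie in $O_i$ are dense in $O_i$. Only agent $i$ sells at such points, so $p_i=\pi$ there by \eqref{sold}. As $p_i\ge\pi$ is l.s.c. and $\pi$ is continuous, $p_i=\pi$ on $\overline{O_i}$.
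\end{proof}

\begin{theorem}\label{power}
Assume {\rm(C)} and {\rm(R)}. Every equilibrium satisfies $\pi=0$ on $\Gamma$, so the last conclusions of Theorem \ref{exist} apply to it. If the territories are regular, the equilibria are exactly the solutions of \eqref{mono}.
\end{theorem}

\begin{proof}
Let $y\in A_i\cap A_j$ with $i\ne j$. Adding the inequalities of Lemma \ref{discount} for $i$ and $j$, and using \eqref{noties}, we find
$$2(\pi(y)-\eps)\le\langle\theta_iH_i+\theta_jH_j\rangle_\eps\le\langle\pi(Tx)\rangle_\eps.$$
By \eqref{avg} we get $2\pi(y)\le\pi(y)$, so $\pi(y)=0$. For regular territories Lemma \ref{average} gives $p_i=\pi$ on $A_i$. The profile then vanishes on $\Gamma$, and Theorem \ref{exist} applies.
\end{proof}

\subsection{Finite networks of shops}

Suppose now that agent $i$ sells only on a nonempty finite set $A_i^n\subset A_i$, and that $A_i^n\to A_i$ in the Hausdorff distance. The networks may be disjoint, and ties may be broken in any way. An \emph{$\eps$-equilibrium} is a profile from which no agent can gain more than $\eps$ by deviating.

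\begin{theorem}\label{shops}
Assume {\rm(B)}. These games have $\eps_n$-equilibria with $\eps_n\to0$. For every such sequence $p^n$, the expenditures $u^n$ converge uniformly to $u^*$.
\end{theorem}

\begin{proof}
In all these games the total profit is $\int(u-c(x,-\nabla u))\,df$. This expression is continuous for the uniform convergence of expenditures, because they are concave.

Take a continuous solution $p^*$ of \eqref{mono}, as provided by Lemma \ref{mid} with $p=p'$, and restrict it to the networks. The total profit tends to $F(p^*)=\sum_iV_i(w_i^*)$. A strategy on $A_i^n$ can be extended to $A_i$ by a prohibitive constant, so agent $i$ cannot earn more than $V_i(w_i^n)$, which tends to $V_i(w_i^*)$. Hence all gains from deviating tend to $0$.

Now let $p^n$ be any $\eps_n$-equilibria with $\eps_n\to0$, and let $b=\max|c|$. A constant price below $\min w_i^n-b$ attracts all customers. Therefore
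$$\sum_i(\min w_i^n-b-\eps_n)\le\sum_i\Pi_i(p^n)\le\min u^n+3b.$$
Since $N\ge2$ and $w_i^n\ge u^n\ge-b$, the numbers $\min w_i^n$ are bounded, and so the functions $w_i^n$ are uniformly bounded. Truncate all prices at a large constant, extend them to $A_i$ by that constant, and apply \eqref{regularize}. This changes neither $u^n$ nor the $w_i^n$. Along a subsequence, the resulting profiles converge uniformly to a profile $p$ of the original game.

Let $q_i$ be a continuous best reply to $p$, and let agent $i$ deviate in the $n$-th game to the restriction of $(q_i-\delta)_+$. Its function $v_i$ converges uniformly to that of the unrestricted price. The chosen shops converge wherever the limit is differentiable. By \eqref{cut}, the lower limit of its payoff is at least $V_i(w_i)-\delta$. It follows that
$$\sum_iV_i(w_i)\le\lim_n\sum_i\Pi_i(p^n)=\sum_i\Pi_i(p).$$
So $p$ is an equilibrium, and $u=u^*$ by Theorem \ref{bilinear}. This applies to every subsequence.
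\end{proof}

\section{The convergence result}

A \emph{price war} is a sequence of profiles $(p^n)_{n\ge0}$ in which $p^0$ is arbitrary and, at step $n\ge1$, the agent $i\equiv n\pmod N$ replaces its price by any best reply. Price wars exist by Lemma \ref{ties}. By the same lemma, a maximizer of $\Pi_i$, when there is one, is an allowed move.

Throughout this section we assume:
\begin{itemize}
\item[(D)] (B) holds, the density of $f$ is continuous, the territories are regular, and each $y\in Q$ minimizes $c(\xi,\cdot)$ on $Q$ for some $\xi\in X$.
\end{itemize}
The last condition is automatic for the quadratic cost with $X=Q$. Assumption (D) implies (R), with $\kappa=1$ and $R(x,z)=c(\xi,z)-c(\xi,y)$. By Lemma \ref{average} an equilibrium coincides with its effective price, so by Theorem \ref{bilinear} there is exactly one equilibrium $p^*$. It is the only solution of \eqref{mono}.

\subsection{There is no stalemate}

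A profile of mutual best replies is not obviously an equilibrium, because two agents may both count the customers who buy on their common border. We need a separate argument to exclude this.

\begin{proposition}\label{stalemate}
Assume {\rm(D)}. If every $p_i$ is a best reply, then $p$ vanishes on $\Gamma$.
\end{proposition}

\begin{proof}
\emph{Step 1: $K(x)$ is a single point for every $x\in X$.} Otherwise there are $x_0\in X$ and $e\ne0$ with $y\pm e\in K(x_0)$ for some $y$. By convexity $y\in K(x_0)$. Then $g_{y\pm e}(x)=g_y(x)\mp e\cdot(x-x_0)$, and hence
$$g_y(x)\ge|e\cdot(x-x_0)|\qquad\text{on }X.$$
Choose $x_1\in X$ with $\beta:=|e\cdot(x_1-x_0)|>0$. Let $\eps\le\beta/4$, $\tau=2\eps/\beta$ and $\zeta=(\eps-g_y)_+$. For $x\in S_\eps$, the last inequality shows that $\zeta$ vanishes at $x+\tau(x_1-x)\in X$. Integrating along the segments which lead to these points gives
$$\int_X\zeta\,dx\le\diam X\int_0^\tau\!\!\int_X|\nabla\zeta|\big(x+t(x_1-x)\big)\,dx\,dt\le2^d\tau\diam X\int_{S_\eps}|\nabla g_y|\,dx.$$
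On the other hand $\zeta\ge\eps/2$ on $(x_0+S_\eps)/2$ by convexity, so $\int_X\zeta\,dx\ge2^{-d-1}\eps|S_\eps|$. Thus $\langle|\nabla g_y|\rangle_\eps$ stays bounded away from $0$. Since $\nabla g_y(x)=Tx-y$ and $y$ lies in some territory, this contradicts Lemma \ref{average}.

So $T:X\to Q$ is defined everywhere. It is continuous because its graph is compact, and its fibres $Z(y)$ are nonempty and convex.

\emph{Step 2: a uniform discount.} By Lemma \ref{average}, $p_i=\pi$ on $A_i$ for all $i$. Suppose that $a:=\pi(y)>0$ at some $y\in A_i\cap A_j$ with $i\ne j$. The Lipschitz function
$$D:=v_i-u=\min_{z\in A_i}g_z$$
vanishes exactly on $T^{-1}(A_i)$, and $u=w_i$ where $D>0$. Since $p_i$ is a best reply, \eqref{cut} yields
\begin{equation}\label{thin}
\int_{\{0<D<\eps\}}H_i\,df\le\eps.
\end{equation}
By Step 1 and compactness,
$$\omega(\eps):=\max\{|z-Tx|:\ x\in X,\ z\in Q,\ g_z(x)\le\eps\}$$
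tends to $0$ with $\eps$. If $D(x)<\eps$, every $z\in T_i(x)$ lies within $\omega(\eps)$ of $Tx$. As $\nabla D(x)=Tx-z$ a.e., we have $|\nabla D|\le\omega(\eps)$ a.e. on $\{D<\eps\}$.

Let $U$ be a convex neighbourhood of $Z(y)$, open in $X$, on which $\pi\circ T>a/2$. For small $\eps$ we have $H_i\ge a/4$ on $U\cap\{D<\eps\}$. So \eqref{thin} gives $|U\cap\{0<D<\eps\}|=O(\eps)$, and
$$\int_U|\nabla\min(D/\eps,1)|\,dx=O(\omega(\eps))\longrightarrow0.$$
The limit function $\mathbf 1_{\{D>0\}}$ thus has zero distributional gradient in the interior of $U$, and it is a.e. constant on $U$.

Now the compact set $T(X\setminus U)$ does not contain $y$, the map $T$ is onto, and $y\in\overline{O_i}\cap\overline{O_j}$. Hence $U\cap T^{-1}(O_i)$ and $U\cap T^{-1}(O_j)$ are nonempty and open in $X$, so they have positive measure. But $D=0$ on the first and $D>0$ on the second, a contradiction.
\end{proof}

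\subsection{A potential for fixed border prices}

Call a nonnegative function $p$ on $Q$ \emph{effective} if it equals its own effective price. Equivalently, it is l.s.c. and every location is optimal for some customer. In that case $p+C$ is convex. For moves between effective functions, $F$ behaves as a potential in the sense of \cite{MS}.

\begin{lemma}\label{potential}
Assume {\rm(D)}. Let $p,p'$ be effective and equal on $Q\setminus O_i$, and let $p'|_{A_i}$ be a best reply to the rivals' common prices. Then $F(p')\ge F(p)$, with equality only if $p'=p$.
\end{lemma}

\begin{proof}
Let $q$ be any effective function equal to $p$ on $Q\setminus O_i$. By convexity, a point of the open set $Q\setminus A_i$ minimizes $c(x,\cdot)+q$ if and only if it is a local minimizer. This property does not depend on $q$. Almost every customer has a single optimal location, so $F(q)-J_i(q)$ is the revenue collected on $Q\setminus A_i$, and it does not depend on $q$ either. Consequently $F(q)\le F(p')$ for all such $q$, including $q=p$.

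The function $\bar p$ of Lemma \ref{mid} is effective, since its expenditure is $\bar u$ and effective prices are nonnegative under (R). Each $y\notin A_i$ is optimal for one and the same customer $x$ under $p$ and $p'$. Therefore
$$p(y)=\bar u(x)-c(x,y)\le\bar p(y)\le p(y).$$
By regularity $Q\setminus A_i$ is dense in $Q\setminus O_i$, so $\bar p=p$ there. Hence $F(\bar p)\le F(p')$. If $F(p)=F(p')$, Lemma \ref{mid} shows that $u-u'$ is constant. Then $p-p'$ is the same constant, and it vanishes on $\Gamma$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{war}
Assume {\rm(D)}. Every price war converges uniformly to the unique equilibrium $p^*$.
\end{theorem}

\begin{proof}
\emph{Step 1: border prices converge.} Let $\pi^n$ be the effective price of $p^n$. If agent $i$ moves at time $n$, Lemma \ref{average} gives
\begin{equation}\label{move}
p_i^n=\pi^n\ \text{ on }A_i,\qquad\pi^n\le p_j^n\ \text{ on }A_j\text{ for all }j.
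\end{equation}
Let $y\in A_i\cap A_j$ with $j\ne i$, and let agent $j$ move at time $m$, where $n<m<n+N$. Then \eqref{move} implies
$$0\le p_i^{n+N}(y)\le p_j^m(y)\le p_i^n(y).$$
So the prices of all the owners of $y$ converge to a common limit $\phi(y)$.

For $n\ge N$ every $p_i^n$ is the restriction of an effective price, and every territory meets $\Gamma$. By Ascoli's theorem $(p^n)_{n\ge N}$ is relatively compact. Each of its cluster points is a continuous function on $Q$ equal to $\phi$ on $\Gamma$. By Lemma \ref{ties}, if a cluster point is obtained along times at which agent $i$ moves, then its $i$-th component is a best reply.

\emph{Step 2: cluster points are effective.} Let $p^{n_k}\to p$. We may assume that $n_k$ is constant modulo $N$. Fix $y\in Q$. Among the owners of $y$, let $i$ be the last to have moved by time $n_k$, and let $m_k$ be the time of that move. No owner of $y$ changes its price between $m_k$ and $n_k$.

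Choose $x_k\in X$ such that $y$ minimizes $c(x_k,\cdot)+\pi^{m_k}$. By \eqref{move},
$$c(x_k,y)+p_i^{n_k}(y)\le c(x_k,z)+p_j^{n_k}(z)\qquad\text{whenever }y,z\in A_j.$$
The territories containing $y$ cover a neighbourhood of $y$ in $Q$. Passing to the limit, we find $x\in X$ such that $y$ is a local minimizer of $z\mapsto p(z)+C(z)-x\cdot z$.

Thus the continuous function $p+C$ has a local affine support at every point. Such a function is convex. Indeed, restrict it to a segment and subtract the chord. If the maximum were positive, then at the last maximum point the support would be horizontal and the function locally constant, which is impossible. The local minimizers found above are therefore global, and $p$ is effective.

\emph{Step 3: $\phi=0$.} The cluster points of $(p^{kN})_k$ form a compact set, on which $F$ attains its maximum at some $q^0$. Along a suitable subsequence, $p^{kN+i}\to q^i$ for $i=0,\dots,N$. By Steps 1 and 2, Lemma \ref{potential} applies to each pair $q^{i-1},q^i$. Since $q^N$ is again a cluster point of $(p^{kN})_k$,
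$$F(q^0)\le F(q^1)\le\dots\le F(q^N)\le F(q^0).$$
The equality case of the lemma gives $q^0=q^1=\dots=q^N$. Every component of $q^0$ is thus a best reply, and Proposition \ref{stalemate} gives $\phi=0$.

\emph{Step 4: conclusion.} Let $p$ be any cluster point of $(p^n)$; it vanishes on $\Gamma$. Fix $i$. Going back to the times of the last move of agent $i$ and extracting a subsequence, we see that $p_i$ is a best reply to prices which vanish on $\Gamma$. By \eqref{decouple} it maximizes $G_i$. As this holds for all $i$, the function $p$ solves \eqref{mono}, so $p=p^*$.
\end{proof}

\section{Examples}

In this section $X=Q=[-L,L]$, $A_1=[-L,0]$ and $A_2=[0,L]$. We do not normalize the mass of $f$, and we denote its density by $\rho$.

In the first two examples the cost is quadratic, written as $c=y^2/2-xy$. Then $v_1$ is nondecreasing, $v_2$ is nonincreasing, and a client $x$ of agent $2$ buys at $y(x)=-v_2'(x)\ge0$. The set $\{v_2\le v_1\}$, if nonempty, is an interval $[s,L]$. An integration by parts gives
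\begin{equation}\label{oned}
J_2\le v_1(s)f([s,L])+\int_s^L\Big[\Big(xy-\frac{y^2}2\Big)\rho(x)-y\,f([x,L])\Big]dx,
\end{equation}
with equality if $v_2(s)=v_1(s)$.

\subsection{A slow price war}

Let $L=1$, $\rho=1$ and $p^*(y)=|y|/2-y^2/4$; on each half this is the price found in \cite[Section 3.3]{BC}. Suppose that agent $1$ posts $p^*+a$ with $0\le a\le9/4$, so that $v_1(s)=a-(-s-1/2)_+^2$.

The integrand in \eqref{oned} is $(2x-1)y-y^2/2$, which is largest for $y=(2x-1)_+$. The term $v_1(s)(1-s)$ is largest for $s=-1/2-t$, where $t\ge0$ solves $3t+3t^2=a$. The price $p^*+a-t^2$ achieves both maxima with equality in \eqref{oned}, so it is a best reply.

Taking $a=0$ shows that $p^*$ is the equilibrium. Taking $a>0$ we obtain, by symmetry, a price war in which the successive movers post $p^*+a_n$, where
$$a_{n+1}=a_n-\tfrac19a_n^2+O(a_n^3).$$
Hence $1/a_{n+1}-1/a_n\to1/9$, and the distance to the equilibrium is asymptotic to $9/n$.

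\subsection{An uninhabited border}\label{desert}

Let $L=2$, and let $\rho$ be the indicator function of $\{3/2\le|x|\le2\}$. We claim that
$$p_a(y)=a+\tfrac32|y|+\tfrac14(|y|-1)_+^2-\tfrac12y^2$$
is an equilibrium for every $a\in[0,1/2]$. Here $v_1(s)=a$ for $s\ge-3/2$, and $v_1(-3/2-t)=a-t-t^2$ for $0\le t\le1/2$. Since $(a-t-t^2)(1/2+t)\le a/2$, the first term of \eqref{oned} is at most $a/2$. The integrand is largest for $y=0$ when $x<3/2$, and for $y=2x-2$ when $x>3/2$. The price $p_a$ achieves these maxima with $s=-3/2$, and the indifferent customers have zero mass. The claim follows by symmetry.

These equilibria have different profits. So the lower bound on the density cannot be removed from Theorem \ref{bilinear}.

\subsection{A stalemate for the distance}

Let $c=|x-y|$ and $p(y)=a+|y|$ with $a\ge0$. Then $v_1=v_2=a+|x|$. Whatever agent $i$ does, customer $x$ pays it at most $w_i(x)-\dist(x,A_i)$, and $p_i$ attains this bound in $J_i$. The constant sequence $p$ is thus a price war. If $f$ has full support and $a>0$, it is not an equilibrium, by Theorem \ref{distance}. So Theorem \ref{war} does not extend to the distance cost.

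\section{Concluding remarks and related problems}

We have used in an essential way that the territories cover $Q$ and that all agents have the same production cost. If the territories are separated by a fixed gap, or if one agent produces more cheaply, sales near the frontier can be profitable and Lemma \ref{split} no longer applies. We have also said nothing about equilibria in mixed strategies.

Two questions on the price war remain open. The first is whether it converges for the costs $|x-y|^r$ with $r>1$, $r\ne2$, in dimension at least two. Border prices still decrease under (R) for regular territories, but Lemma \ref{potential} relies on locally optimal shops being globally optimal. The second is whether the rate $1/n$ of our example is an upper bound in every dimension when the border is smooth.

Finally, under (B) the profit $\max G_i$ is a well-defined function of the territories. One can therefore let the agents choose their territories first, as in \cite{Hot,CR}, or let a regulator draw the borders so as to minimize the customers' expenditure. The second problem is an optimal partition problem whose state is the solution of \eqref{mono}.

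\end{document}
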